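\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gw}{\mathrm{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Reusing the Noise in PAC-Bayes-SGD:\\ A Cube-Root Law and a Depth Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PAC-Bayes-SGD bound of Banerjee and Mont\'ufar is minimized over Gaussian posteriors after the empirical risk has been replaced by an average of $m$ draws, at a charge of $O(m^{-1/2})$. We determine the correct charge when the same noise serves both to choose a posterior and to certify it. For linear classifiers, an extra term of order $(D/m)^{1/3}$ is necessary and sufficient, where $D$ is the KL divergence from the prior. Without it, the bound can certify vanishing error for a posterior of risk close to $1/2$. The same law holds, up to logarithmic factors, for ReLU networks with one hidden layer. It fails with two hidden layers, where reused noise can certify random labels at vanishing KL divergence. Finally, for arbitrary models with $k$ parameters and posteriors with $D\le K$, where $1\le K\le k$, the best possible sampling rule has error of order $\min\{1,\sqrt{k\ln(2K)/m}\}$. This rate is attained using the Poisson coupling behind the strong functional representation lemma.
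\end{abstract}

\tableofcontents

\section{Introduction}
A randomized classifier can overfit two things: its training sample, and the random numbers with which its training error is estimated. A PAC-Bayesian bound pays for the first through a KL divergence. We ask whether this divergence can also pay for the second.

Let $S=((x_i,y_i))_{i\le n}$ be an i.i.d.\ sample from a distribution $\mu$, with labels in $\{\pm1\}$. A weight vector $w\in\Rb^k$ defines a real function $f_w$, with loss $\one[yf_w(x)\le0]$, true risk $L_\mu(w)$ and empirical risk $L_S(w)$. The prior is $Q=\cN(w_0,\lambda I_k)$, and $\cG$ is the set of Gaussian posteriors $P=\cN(w_P,\mathrm{diag}(\gamma))$. Given independent noise vectors $\nu_1,\dots,\nu_m\sim\cN(0,I_k)$, reparameterization \cite{blundell} defines a Monte Carlo estimate for all posteriors at once. The estimate and its error are
\[
\hat L_S(P):=\frac1m\sum_{j=1}^mL_S(w_P+\sqrt\gamma\odot\nu_j),\qquad
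\err(P):=\E_P[L_S(W)]-\hat L_S(P).
\]

Starting from Catoni's inequality \cite{catoni}, Banerjee and Mont\'ufar \cite[\S5.1]{BM} bound $\E_P[L_\mu(W)]$ by the \emph{certificate}
\begin{equation}\label{eq:cert}
\cB(P,\beta,\lambda):=\Phi_\beta^{-1}\Big\{\hat L_S(P)+\frac{\alpha}{n\beta}D(P\|Q)+R\Big\},
\qquad \Phi_\beta^{-1}(t)=\frac{1-e^{-\beta t}}{1-e^{-\beta}}.
\end{equation}
Here $\alpha>1$ and the confidence parameters $\delta,\delta'\in(0,1)$ are fixed, $\lambda$ is the $i$th point of a geometric grid, and
\[
R=\frac{2\alpha}{n\beta}\ln\frac{\ln(\alpha^2\beta n)}{\ln\alpha}+\frac{\alpha}{n\beta}\ln\frac{\pi^2i^2}{6\delta}+\sqrt{\frac1{2m}\ln\frac2{\delta'}}.
\]
Their statement takes the infimum of \eqref{eq:cert} over $P\in\cG$, $\beta>1$ and $\lambda$. The first two terms of $R$ pay for the choice of $\beta$ and $\lambda$. The third comes from a Chernoff bound for a single posterior, and is justified if the draws are made after $P$ has been chosen. This is the usual procedure \cite{LC,DR,PO,ujvary}, and certificates computed in that way are unaffected by our results. To minimize \eqref{eq:cert} itself, however, one needs a bound on $\err(P)$ that is uniform in $P$. Such a bound also tells us when the fixed-noise objective is a faithful substitute for the exact one during training.

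\paragraph{Summary of contributions.}
Theorems~\ref{thm:lin} and~\ref{thm:ex} show that the price of uniformity for linear classifiers is of order $(D(P\|Q)/m)^{1/3}$, with no margin assumption and no dependence on the dimension. Corollary~\ref{cor:false} shows that minimizing \eqref{eq:cert} can give a false certificate whenever $1\ll m\ll n$. Theorem~\ref{thm:shallow} extends the cube-root law to one hidden ReLU layer, at the cost of logarithmic factors. Theorem~\ref{thm:deep} shows that it breaks down with a second hidden layer. Since \cite{BM} does not prescribe how the draws for different posteriors are coupled, we also consider all sampling rules at once. Theorem~\ref{thm:univ} determines their minimax error up to a constant factor.

\section{Preliminaries}
The letters $c,C,C_0,C_1,\dots$ denote positive universal constants; $c$ and $C$ may change between occurrences. We write $w_P=w_0+\sqrt\lambda\,\theta$ and $\sqrt\gamma=\sqrt\lambda\,s$, so that
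\[
D(P\|Q)=\tfrac12\|\theta\|^2+\sum_i\chi(s_i),\qquad \chi(s):=\tfrac12(s^2-1)-\ln s.
\]
Elementary calculus gives
\begin{equation}\label{eq:chi}
\chi(s)\ge\tfrac12(s-1)^2,\qquad \chi(s)\ge-\ln s-\tfrac12,\qquad \chi(s)\ge c\min\{|\ln s|,\ln^2s\},
\end{equation}
and $\chi(s)\le(s-1)^2$ for $s$ near $1$. For a standard Gaussian vector $g$ and a bounded set $T$, let $\gw(T)=\E\sup_{t\in T}\ip gt$ and $\mathrm{rad}(T)=\sup_{t\in T}\|t\|$.

\begin{proposition}[Facts about Gaussian processes \cite{vershynin}]\label{prop:facts}\
\begin{enumerate}
\item An $L$-Lipschitz function of $g$ is $L$-sub-Gaussian.
\item (Sudakov) If $T$ has $M$ points at mutual distance at least $\eta$, then $\gw(T)\ge c\eta\sqrt{\ln M}$.
\item (Chevet) If the matrix $G$ has independent $\cN(0,1)$ entries, then
\[
\E\sup_{t\in T,\,v\in V}\ip t{Gv}\le C\big(\gw(T)\,\mathrm{rad}(V)+\gw(V)\,\mathrm{rad}(T)\big).
\]
\end{enumerate}
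\end{proposition}

Our three upper bounds use the following standard form of chaining. Here $\hat\E$ is the average over $m$ i.i.d.\ draws.

\begin{lemma}\label{lem:chain}
Let $\mathcal F$ be a class of $[0,1]$-valued functions. Suppose that for each $\eta\in\{1,\frac12,\frac14,\dots,h\}$, every $F\in\mathcal F$ has an approximant $F_\eta$, taken from a fixed set of at most $e^{H(\eta)}$ functions with values in $[0,1]$, such that $\E|F-F_\eta|\le A\eta$. If $A\ge1$, and $H\ge1$ is nonincreasing, then
\[
\E\sup_{F\in\mathcal F}|(\E-\hat\E)F_h|\le C\sum_\eta\Big(\sqrt{\frac{A\eta H(\eta)}m}+\frac{H(\eta)}m\Big).
\]
\end{lemma}

The proofs are in Appendix~\ref{sec:proofs}.

\section{A cube-root law for linear classifiers}\label{sec:lin}
\subsection{A dimension-free bound}
In this section, $f_w(x)=\ip wx$. The expectation $\E_P[L_S(W)]$ then has a closed form (see, e.g., \cite{ARC}), so this case is a benchmark: no guarantee for general models can be better than what is true here.

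\begin{theorem}\label{thm:lin}
For any dimension, sample $S$ and prior $Q$, with probability at least $1-\delta'$ over the noise, all $P\in\cG$ satisfy
\[
|\err(P)|\le C\Big(\frac{D(P\|Q)}m\Big)^{1/3}+C\sqrt{\frac{\ln(2/\delta')}m}.
\]
\end{theorem}

By the weighted AM--GM inequality, on the same event and for every $\beta>0$,
\begin{equation}\label{eq:repair}
\err(P)\le\frac{D(P\|Q)}{n\beta}+C\sqrt{\frac{n\beta+\ln(2/\delta')}m}.
\end{equation}
This repairs the Monte Carlo step in \eqref{eq:cert}. The coefficient $\alpha$ of the divergence becomes $\alpha+1$, and the last term of \eqref{eq:repair} replaces the last term of $R$. A union bound covers the grid of variances.

\subsection{A matching example}
Let $w_0=0$ and $k=d+1$. Let $\mu$ be uniform on the two separable examples
\begin{equation}\label{eq:two}
x=(y/d,\ d^{-1/2},\dots,d^{-1/2}),\qquad y=\pm1.
\end{equation}
The weights that classify both correctly form a thin wedge. A diagonal Gaussian of moderate divergence has almost no mass there, but its variances can be adjusted to steer particular draws into it.

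\begin{theorem}\label{thm:ex}
There is $C_0\ge1$ such that the following holds for \eqref{eq:two} and every $\lambda>0$.
\begin{enumerate}
\item Every $P\in\cG$ with $D(P\|Q)\le d/16$ has $\E_P[L_\mu(W)]\ge\frac12-C/\sqrt d$.
\item Let $1\le q\le m$, and let $d$ be sufficiently large in terms of $m$. With probability at least $0.9$ over the noise, there is $P\in\cG$ with $D(P\|Q)\le C_0q^3/m^2$ for which $q$ draws classify both examples correctly and every other draw classifies exactly one correctly.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sharp}
Let $C_0/m^2\le K\le m$, let $d$ be sufficiently large, and let $S$ contain the two examples equally often. With probability at least $0.9$, some $P\in\cG$ has $D(P\|Q)\le K$ and $\err(P)\ge c(K/m)^{1/3}$.
\end{corollary}

An error of order $m^{-1/2}$ already occurs for a single posterior, so Theorem~\ref{thm:lin} is sharp at fixed confidence. Taking $K$ to be a small multiple of $(n\beta)^{3/2}m^{-1/2}$ shows that the term $\sqrt{n\beta/m}$ in \eqref{eq:repair} is also sharp for $C\le n\beta\le m$. The next result shows that the error matters at the minimizer of \eqref{eq:cert}.

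\begin{corollary}\label{cor:false}
Let $m\to\infty$ and $m/n\to0$, and let $d$ be sufficiently large in terms of $m$ and $n$. With probability at least $0.9$, the infimum of \eqref{eq:cert} for the problem \eqref{eq:two} is $o(1)$. Yet every $(P,\beta,\lambda)$ with $\cB(P,\beta,\lambda)\le\frac12$ has $\E_P[L_\mu(W)]\ge0.49$.
\end{corollary}

\begin{remark}[Related work]
Optimizing with frozen noise is known as sample average approximation. Its classical guarantees need a number of draws linear in the dimension \cite{SDR}, and this is unavoidable even for convex problems \cite{feldman}. Giordano, Ingram and Broderick \cite{GIB} and Burroni, Domke and Sheldon \cite{BDS} apply it to variational inference. The former is the closest work to ours: it shows that few draws suffice for mean-field approximations of certain smooth high-dimensional targets, and that this fails for full covariance matrices. Those analyses do not cover the 0-1 loss. We know of no earlier sharp rate in terms of the divergence.

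The exponent $1/3$ is known from random hyperplane tessellations \cite{DMS}, and the second half of the proof of Theorem~\ref{thm:lin} adapts the net-and-remainder method of \cite{OR,DMS}. See also \cite{BaM} for uniform estimates of Gaussian distribution functions.
\end{remark}

\section{Neural networks}\label{sec:nn}
\subsection{One hidden layer}
Let $f_w(x)=\sum_{l=1}^ra_l\ip{v_l}x_+$, where $t_+=\max\{t,0\}$ and both layers are random. Hidden biases are included by appending a constant coordinate to $x$.

\begin{theorem}\label{thm:shallow}
For any width, input dimension, sample $S$ and prior $Q$, with probability at least $1-\delta'$ over the noise, all $P\in\cG$ satisfy
\[
|\err(P)|\le C\ln^C(2km)\Big(\frac{D(P\|Q)+1}m\Big)^{1/3}+C\sqrt{\frac{\ln(2/\delta')}m}.
\]
\end{theorem}

Thus the number of draws needed is nearly linear in the divergence and only polylogarithmic in the number of weights. There is no assumption on margins, on the inputs, or on the center $w_0$. The main difficulty is that neurons may have very different scales and may be active only rarely.

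The exponent cannot be improved. Replace each example $(x,y)$ in \eqref{eq:two} by $(yx,1)$, and use one neuron whose output weight has a large positive prior mean. This reproduces Corollary~\ref{cor:sharp}.

\subsection{Certifying random labels}
Suppose now that $x$ is uniform on $\{\pm d^{-1/2}\}^d$ and that $y$ is an independent fair sign. Every classifier has risk at least $1/2$, so any smaller certificate is false.

\begin{theorem}\label{thm:deep}
Fix $\lambda\in(0,1]$, let $N=mn\to\infty$, and let $d=\lceil CN\rceil$ for a suitable $C$. There are ReLU networks with biases and $O(N)$ parameters for which, with probability $1-o(1)$ over the sample and the noise, some $P\in\cG$ has $\hat L_S(P)=0$. This holds in each of the following cases.
\begin{enumerate}
\item The network has two hidden layers, $w_0$ is a suitable vector fixed in advance, and $D(P\|Q)=o(1)$.
\item The network has $O(\ln N)$ hidden layers of width at most two, $w_0$ is any fixed vector in $[-1,1]^k$, and $D(P\|Q)=O(\ln^2N)$.
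\end{enumerate}
\end{theorem}

In both cases the certificate \eqref{eq:cert} tends to zero for $m=n^a$, however large the constant $a>0$ is. In particular, Theorem~\ref{thm:shallow} has no analogue for two hidden layers. The construction uses the sawtooth networks of Telgarsky \cite{telgarsky}.

\section{Beyond reparameterization}\label{sec:univ}
For unrestricted models, reparameterization fails even when $k=1$. Let the loss be $0$ on a dense open set of small Lebesgue measure and $1$ elsewhere. An arbitrarily small shift moves all $m$ draws into that set. We therefore ask what any other sampling method could achieve.

\begin{definition}
An \emph{$m$-point rule} uses a random seed to assign to each $P\in\cG$ a signed measure $\hat P$ of total mass one with at most $m$ atoms. It does not depend on the loss. Its minimax error is
\[
\mathcal E(k,m,K):=\inf_{\text{rules}}\ \sup_{L:\Rb^k\to[0,1]}\ \E\sup_{P\in\cG:\,D(P\|Q)\le K}\Big|\int L\,\mathrm dP-\int L\,\mathrm d\hat P\Big|,
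\]
where $L$ ranges over measurable functions.
\end{definition}

The definition covers every coupling of i.i.d.\ draws, as well as antithetic, quasi-Monte Carlo and self-normalized importance sampling.

\begin{theorem}\label{thm:univ}
For all $m\ge1$ and $1\le K\le k$,
\[
c\min\Big\{1,\sqrt{\frac{k\ln(2K)}m}\Big\}\le\mathcal E(k,m,K)\le C\min\Big\{1,\sqrt{\frac{k\ln(2K)}m}\Big\}.
\]
The lower bound needs only $\{0,1\}$-valued losses and translates of the prior.
\end{theorem}

Replacing $L$ by $1-L$ reverses the sign of the error, so the lower bound also holds for underestimation alone. Hence no rule makes an $O(m^{-1/2})$ charge uniform for all models, even over posteriors within one nat of the prior. The upper bound is attained by rounding $P$ to a net and sampling with the Poisson functional representation of Li and El Gamal \cite{LEG}. Their construction proves the strong functional representation lemma, which \cite[Appendix A]{BM} applies to single-draw bounds.

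\section{Discussion}
The KL term of a PAC-Bayesian bound also controls overfitting to the Monte Carlo noise for linear classifiers and for ReLU networks with one hidden layer, at a cube-root rate. It does not do so for deeper networks. For general models, every sampling rule needs a number of draws at least proportional to the number of parameters. In those settings, the final certificate should be computed from fresh draws.

Two questions remain open here. We have not determined the power of the logarithm in Theorem~\ref{thm:shallow}. Also, Theorem~\ref{thm:univ} does not cover estimators that choose their points after seeing loss values, or that combine those values nonlinearly.

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{Two preliminary arguments}
\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Write $F_h=F_1+\sum_{\eta<1}(F_\eta-F_{2\eta})$. The term at scale $\eta$ ranges over at most $e^{2H(\eta)}$ functions. Each is bounded by $1$ and has second moment at most $3A\eta$. Apply Bernstein's inequality and a union bound at each scale, and integrate the tails.
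\end{proof}

\begin{lemma}\label{lem:peel}
Let $A\ge1$ and $K_0\ge m^{-1/2}$. Suppose that for every sample consisting of one example, and every $K\ge K_0$,
\begin{equation}\label{eq:single}
\E\sup_{D(P\|Q)\le K}|\err(P)|\le A(K/m)^{1/3}.
\end{equation}
Then for every sample, with probability at least $1-\delta'$, all $P\in\cG$ satisfy
\[
|\err(P)|\le CA\Big(\frac{D(P\|Q)+K_0}m\Big)^{1/3}+\sqrt{\frac{\ln(1/\delta')}{2m}}.
\]
\end{lemma}
\begin{proof}
The error is an average over examples, so \eqref{eq:single} extends to every sample. Changing one $\nu_j$ changes the supremum by at most $1/m$. For each $i\ge0$, apply McDiarmid's inequality with $K=2^iK_0$ and failure probability $2^{-i-1}\delta'$. The union bound adds at most $\sqrt{(i+1)/m}\le C(2^iK_0/m)^{1/3}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lin}}
\begin{proof}[Proof of Theorem~\ref{thm:lin}]
We prove \eqref{eq:single} with $A=C$ and $K_0=m^{-1/2}$. The case $x=0$ is trivial, so assume $y=1$ and $\|x\|=1$. As a function of the noise, the loss is $F_{u,t}(\nu)=\one[\ip u\nu\le t]$ for some $t\in\Rb$ and some $u$ in
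\[
U=\Big\{\frac{s\odot x}{\|s\odot x\|}:\ \sum_i\chi(s_i)\le K\Big\}.
\]

\emph{Step 1: $\gw(U)\le C\sqrt K$.}
By \eqref{eq:chi}, $\|s-\one\|\le\sqrt{2K}$. If $K\le1/8$, then $\|s\odot x\|$ is within $\sqrt{2K}\le1/2$ of $1$, and
\[
\ip{u-x}g\le2\sqrt{2K}\big(\|x\odot g\|+|\ip xg|\big).
\]
If $K>1/8$, let $I$ index the $\min\{k,\lfloor8K\rfloor\}$ largest coordinates of $x$ in absolute value, and let $x'$ be $x$ with those coordinates set to zero. At most $\lfloor8K\rfloor$ of the $s_i$ are below $1/2$, so $\|s\odot x\|\ge\|x'\|/2$. Hence
\[
\ip ug\le\|g_I\|+\frac2{\|x'\|}\big(|\ip{x'}g|+\sqrt{2K}\,\|x'\odot g\|\big),
\]
where the last term is omitted if $x'=0$. Taking expectations proves the claim in both cases.

\emph{Step 2: a net.}
Let $h$ be a power of two with $1\le h/(K/m)^{1/3}<2$. Then $h\ge m^{-1/2}$, and we may assume $h\le1/2$. By monotonicity in $t$, restricting to $|t|\le1/h$ costs at most $h$.

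For each scale $\eta$, round $u$ to an $\eta$-net of $U$ and round $t$ to $\eta\mathbb Z\cap[-1/\eta,1/\eta]$. By Step 1 and Sudakov's inequality, we can take $H(\eta)=C(K/\eta^2+\ln(2/\eta))$. In particular, $H(h)\le Cmh$.

For unit vectors $u,u'$, the event $F_{u,t}\ne F_{u',t}$ implies $|\ip{u+u'}\nu-2t|\le|\ip{u-u'}\nu|$. These two inner products are independent, so the event has probability at most $C\|u-u'\|$. Lemma~\ref{lem:chain} therefore applies with $A=C$, and bounds the expected deviation on the finest net by $Ch$.

\emph{Step 3: the remainder.}
Fix a point $(u',t')$ of the finest net and let $(u,t)$ round to it. Write $u=\rho u'+v$ with $v\perp u'$. Then $\|v\|\le h$, $1-h^2/2\le\rho\le1$, and $|\rho t'-t|\le2h$. Set
\[
d_j=\ip{u'}{\nu_j}-t',\qquad b_j=1/\max\{|d_j|,8h\}.
\]
If $|d_j|\ge8h$ and $F_{u,t}(\nu_j)\ne F_{u',t'}(\nu_j)$, then $|\ip v{\nu_j}|\ge|d_j|/4$. So the number of disagreements is at most
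\[
64h^2\|b\|^2+16Z^2,\qquad Z:=\sup_v\Big(\sum_jb_j^2\ip v{\nu_j}^2\Big)^{1/2}.
\]
The variables $h^2b_j^2$ are independent, lie in $[0,1]$, and have mean at most $h$. By Bernstein's inequality, the expected maximum of $h^2\|b\|^2$ over the net is at most $C(mh+H(h))\le Cmh$.

Given $(d_j)$, the projections of the $\nu_j$ onto $u'^\perp$ are independent standard Gaussians. The vectors $v$ lie in a projection of $U$, so their Gaussian width is at most $C\sqrt K$. Chevet's inequality with $T=\{b\odot a:\|a\|\le1\}$ gives
\[
\E[Z\mid(d_j)]\le C\big(h\|b\|+\sqrt K/h\big).
\]
Moreover, $Z$ is a $1$-Lipschitz function of these projections. Thus the expected maximum of $Z^2$ over the net is at most $C(mh+K/h^2+H(h))\le Cmh$. The largest fraction of disagreements has expectation at most $Ch$, which proves \eqref{eq:single}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
By scale invariance, take $\lambda=1$. Write $w=(a,v)\in\Rb\times\Rb^d$ and $z=d^{-1/2}\ip\one v$. Both examples are classified correctly if and only if $|z|<a/d$. Exactly one is if $|z|>|a|/d$.

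If $D(P\|Q)\le d/16$, then \eqref{eq:chi} shows that at least $d/2$ coordinates of $v$ have $s_i\ge1/2$, and that $\E_P|a|\le C\sqrt d$. Thus $z$ is Gaussian with variance at least $1/8$, and is independent of $a$. This gives $P(|z|<a/d)\le C/\sqrt d$, which proves item 1.

For item 2, write the $j$th noise vector as $(\xi_j,\nu_j)\in\Rb\times\Rb^d$. Put
\[
g_j=d^{-1/2}\ip\one{\nu_j},\qquad \rho_j=|g_j|+(-\xi_j)_+.
\]
We have $\Pr(\rho_j\le t)\ge\frac12\Pr(|g_j|\le t)$, and $\rho_j$ has Gaussian tails. Hence $\Pr(\rho_j>t)\le e^{-ct}$ for all $t\ge0$. Form $q$ disjoint groups of $\lfloor m/q\rfloor$ draws, and let $J$ contain the minimizer of $\rho_j$ in each group. Then
\[
\E\sum_{j\in J}\rho_j^2\le Cq\lfloor m/q\rfloor^{-2}\le Cq^3/m^2.
\]

Let $\Gamma_{ij}=\ip{\nu_i}{\nu_j}/d$ and $\pi=\Gamma_{JJ}^{-1}g_J$. Give $a$ unit variance and mean $2\max_{j\in J}(-\xi_j)_+$. Give $v$ mean zero and standard deviations
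\[
s=\one-d^{-1/2}\sum_{j\in J}\pi_j\nu_j.
\]
Draw $i$ then has $z=g_i-\Gamma_{iJ}\pi$. For $i\in J$ this is zero, and $a>0$ almost surely, so both examples are correct.

As $d\to\infty$ with $m$ fixed, $\Gamma\to I_m$ and $\|s-\one\|_\infty\to0$ in probability. Also, $\|s-\one\|^2=g_J^\top\Gamma_{JJ}^{-1}g_J$. With probability tending to one, $s$ is therefore positive and $D(P\|Q)\le2\sum_{j\in J}\rho_j^2$. Each draw $i\notin J$ has $z-g_i\to0$ and $a/d\to0$ in probability, so with probability tending to one it classifies exactly one example correctly. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Here $L_S=L_\mu$. Take $q=\lfloor(Km^2/C_0)^{1/3}\rfloor\in[1,m]$. Theorem~\ref{thm:ex} gives $D(P\|Q)\le K$ and $\err(P)\ge q/(2m)-C/\sqrt d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:false}]
Take $q=m$. Then $\hat L_S(P)=0$ and $D(P\|Q)\le C_0m$, so the certificate tends to zero for $\beta=2$ and any fixed grid point $\lambda$. Conversely, $\cB(P,\beta,\lambda)\ge1-e^{-D(P\|Q)/n}$ always holds. A certificate of at most $1/2$ thus forces $D(P\|Q)\le n$, and item 1 of Theorem~\ref{thm:ex} applies.
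\end{proof}

\subsection{Proofs for Section~\ref{sec:nn}}
We use two results on empirical processes.
\begin{itemize}
\item \emph{Vector contraction} \cite{maurer}. If $\psi_i:\Rb^2\to\Rb$ is $L_i$-Lipschitz, and $\sigma_i\in\{\pm1\}$ and $\sigma_i'\in\{\pm1\}^2$ are independent and uniform, then
\[
\E\sup_t\sum_i\sigma_i\psi_i(t_i)\le\sqrt2\,\E\sup_t\sum_iL_i\ip{\sigma_i'}{t_i}.
\]
\item \emph{Talagrand's inequality} \cite{KR}. Let $T=\sup_t|\sum_i\psi_{i,t}(X_i)|$, where the $X_i$ are independent and the summands are centered and bounded by $b$. If each sum has variance at most $\sigma^2$, then
\[
\Pr\big(T>2\E T+C(\sigma\sqrt z+bz)\big)\le e^{-z}.
\]
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
Put $\Lambda=\ln(2km)$, and write $a\lesssim b$ for $a\le C\Lambda^Cb$. We prove \eqref{eq:single} with $K_0=1$ and $A\lesssim1$. By homogeneity and symmetry, assume $\lambda=1$ and $y=1$. We may also assume $x\ne0$ and $K\le m$.

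Let $M=C_1\sqrt\Lambda$ with $C_1$ large. For a scale $\eta\in[1/m,M^{-2}]$, set
\[
q=\lceil K/\eta^2\rceil,\qquad \kappa=M\eta\le1/M.
\]
Write $f_P(\nu)$ for the network output on $x$ under posterior $P$ and noise $\nu$. We approximate it by the output for a rounded posterior plus a constant.

\emph{Step 1: rounding.}
Each of the $2r$ variables $a_l$ and $\ip{v_l}x$ has the form $\ip{w_B}{x_B}$ for its own block $B$ of weights, where $x_B=1$ or $x_B=x$. Let $K_B$ be the contribution of this block to $D(P\|Q)$.

Round each $\ln s_i$ toward zero to a multiple $\ln s_i'$ of $\eta/2$. Define
\[
\tau_B=\|s_B'\odot x_B\|,\qquad u_B=s_B'\odot x_B/\tau_B,\qquad \omega_B=\ip{\theta_B}{x_B}/\tau_B.
\]
By \eqref{eq:chi}, $s_i'\ge e^{-K_B-1/2}$ on $B$, so $|\omega_B|\le\sqrt{2K_B}\,e^{K_B+1/2}$. Round $\omega_B$ toward zero to a multiple $\omega_B'$ of $\eta$. We call $(s',\omega')$ a \emph{net point}.

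Every nonzero integer in this description uses at least $c\eta^2$ of the divergence, so there are at most $Cq$ of them. Their binary lengths sum to at most $C(K+q\Lambda)$. Hence there are at most $e^{Cq\Lambda}$ net points.

Put $e_B=\omega_B-\omega_B'$ and $\tilde e_i=s_i/s_i'-1$. The bounds above and \eqref{eq:chi} give
\begin{equation}\label{eq:cell}
\|(e,\tilde e)\|_\infty\le\eta,\qquad\|(e,\tilde e)\|\le C\sqrt K.
\end{equation}
The variable of block $B$ equals $\tau_B(Y_B+\zeta_B)$, where
\[
Y_B=\ip{w_{0,B}}{x_B}/\tau_B+\omega_B'+\ip{u_B}{\nu_B},\qquad
\zeta_B=e_B+\ip{\tilde e_B\odot u_B}{\nu_B}.
\]
The $Y_B$ are independent Gaussians of unit variance, determined by the net point and the noise. Call $\nu$ \emph{regular} if $|Y_B-\E Y_B|\le M$ for every $B$. This fails with probability at most $1/m$.

\emph{Step 2: one neuron.}
Fix a net point. Denote the two variables $Y_B$ of neuron $l$ by $A_l$ and $Z_l$, with means $\bar A_l$ and $\bar Z_l$, and let $\gamma_l$ be the product of its two factors $\tau_B$. Its rounded output is $X_l=\gamma_lA_l(Z_l)_+$. Define
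\begin{gather*}
p_l=\Pr(Z_l\ge0),\qquad b_l=\gamma_l\big(1+|\bar A_l|+(\bar Z_l)_+\big),\\
I_l=\one\big[Z_l\ge-\kappa,\ |A_l-\bar A_l|\le M,\ |Z_l-\bar Z_l|\le M\big].
\end{gather*}
If $\bar Z_l<-M-1$, then $I_l=0$. Call the other neurons \emph{live}. For a live neuron, Gaussian tail estimates show that the density of $Z_l$ is at most $CMp_l$ on $[-\kappa,\infty)$ and at least $cp_l$ on $[(\bar Z_l)_+,(\bar Z_l)_++1/M]$. In particular, $\E I_l\le Cp_l$. We claim two further properties.
\begin{enumerate}
\item[(a)] For all $t\in\Rb$ and $\epsilon\ge\eta$, we have $\Pr(I_l=1,\ |X_l-t|\le\epsilon b_l)\lesssim\epsilon p_l$.
\item[(b)] The law of $X_l$ dominates $cp_l/M$ times a mixture of uniform laws on intervals of length at least $b_l/(4M)$.
\end{enumerate}

For (a), the event that $I_l=1$ and $\min\{|A_l|,|Z_l|\}\le\kappa$ has probability at most $CM\kappa p_l$. On the rest of $\{I_l=1\}$ we have $X_l=\gamma_lA_lZ_l$, and we bound the density of $A_lZ_l$ restricted to that event. Conditioning on $Z_l$ bounds it by
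\[
\E\big[Z_l^{-1};\ Z_l>\kappa,\ |Z_l-\bar Z_l|\le M\big]\lesssim\frac{p_l}{1+(\bar Z_l)_+}.
\]
Indeed, the expectation is at most $2/\bar Z_l$ if $\bar Z_l\ge2M$, and at most $CMp_l\ln(3M/\kappa)$ otherwise. Conditioning on $A_l$ similarly bounds the density by
\[
CMp_l\,\E\big[|A_l|^{-1};\ |A_l|>\kappa,\ |A_l-\bar A_l|\le M\big]\lesssim\frac{p_l}{1+|\bar A_l|}.
\]
The smaller of these two bounds gives (a).

For (b), first suppose $|\bar A_l|\le1+(\bar Z_l)_+$. The event $Z_l\ge\max\{\bar Z_l,1/M\}$ has probability at least $cp_l$. Given such a $Z_l$, the variable $X_l$ is Gaussian with standard deviation at least $b_l/(4M)$. A Gaussian law dominates one third of the uniform law on an interval one standard deviation long, so (b) follows. In the other case, condition on a value of $A_l$ with $|A_l|\ge|\bar A_l|$, an event of probability at least $1/2$, and use the lower bound on the density of $Z_l$.

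\emph{Step 3: the scale of the sum.}
Let $f'=\sum_lX_l$ and $V=C_2M\Lambda$ with $C_2$ large. If $\sum_{\rm live}p_l\le V$, set $\rho=0$. Otherwise, choose $\rho>0$ such that
\[
\sum_{\rm live}p_l\min\{1,b_l^2/\rho^2\}=V.
\]
Call a live neuron \emph{big} if $b_l>\rho$, and \emph{small} otherwise. Then
\begin{equation}\label{eq:budget}
\sum_{\rm big}p_l\le V,\qquad\sum_{\rm small}p_lb_l^2\le V\rho^2.
\end{equation}

Suppose $\rho>0$. By (b), we can generate each live $X_l$ by first tossing a coin of bias $cp_l/M$ to decide whether it is drawn from a uniform component. By Chernoff's bound, the selected neurons have $\sum b_l^2\ge\rho^2$ with probability at least $1-1/m$. A sum of independent uniform variables is log-concave, so its density is at most $C$ over its standard deviation. Consequently,
\begin{equation}\label{eq:anti}
\Pr(|f'-t|\le\epsilon\rho)\le CM\epsilon+1/m\qquad\text{for all }t\in\Rb,\ \epsilon>0.
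\end{equation}

\emph{Step 4: the approximant.}
Let $\Delta_l$ be the change in $X_l$ when its two variables $Y_B$ are increased by their perturbations $\zeta_B$, clipped to $[-\kappa,\kappa]$. Then $\Delta_lI_l$ is $CMb_lI_l$-Lipschitz in the two perturbations, vanishes when they do, and is bounded by $CM\kappa b_lI_l$. For regular noise, $\Delta_l=\Delta_lI_l$.

Put $G_P=\sum_{\rm small}\Delta_lI_l$, and round $\E G_P$ to a multiple $t'$ of $\eta\rho$. If $\rho=0$, both are zero. Since $|\E G_P|\le Cr\rho$, there are at most $Cr/\eta$ choices for $t'$. We approximate $F=\one[f_P\le0]$ by $F_\eta=\one[f'+t'\le0]$. There are at most $e^{Cq\Lambda}$ such functions.

Call $\nu$ \emph{exceptional for $P$} if
\begin{equation}\label{eq:exc}
\max_B|\zeta_B|>\kappa\qquad\text{or}\qquad|G_P-\E G_P|>\Lambda^{C_3}\eta\rho,
\end{equation}
where $C_3$ is large. If $\nu$ is regular and not exceptional, then for a suitable $C_4$,
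\[
|f_P-f'-t'|\le\Gamma:=\Lambda^{C_4}\eta\Big(\rho+\sum_{\rm big}b_lI_l\Big).
\]
Thus $F$ and $F_\eta$ can differ only on exceptional noise or on the event
\[
\cA=\{\nu\text{ is not regular}\}\cup\{\Gamma>0,\ |f'+t'|\le\Gamma\},
\]
which depends only on the net point and $t'$.

By \eqref{eq:budget} and Chernoff's bound, $\sum_{\rm big}I_l\le CV$ with probability at least $1-1/m$. In that case $\Gamma\lesssim\eta\max\{\rho,\max_{\rm big}b_lI_l\}$. If the maximum is $\rho>0$, apply \eqref{eq:anti}. If it is attained by a big neuron, apply (a) conditionally on the other neurons, and sum over $l$ using \eqref{eq:budget}. We obtain $\Pr(\cA)\lesssim\eta$.

For a fixed $P$, each event in \eqref{eq:exc} has probability at most $1/m$. For the first, this follows from Gaussian tails. For the second, it follows from Bernstein's inequality and \eqref{eq:budget}. Therefore $\E|F-F_\eta|\lesssim\eta$.

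\emph{Step 5: few draws are exceptional, uniformly in $P$.}
Suppose that $q$ draws satisfy the first condition in \eqref{eq:exc}. Choose a block and a sign for each, so that
\[
\sum_j\pm\ip{\tilde e_{B_j}\odot u_{B_j}}{\nu_{j,B_j}}>(M-1)\eta q.
\]
For a fixed net point and fixed draws, blocks and signs, consider the supremum of the left side over \eqref{eq:cell}. It has mean at most $C\sqrt{Kq}\le C\eta q$ and is $\eta\sqrt q$-Lipschitz in the noise. The inequality thus has probability at most $e^{-q(M-C)^2/2}$. There are $e^{Cq\Lambda}$ choices in all, so for large $C_1$ the total probability is at most $1/m$.

For the second condition, fix a net point and a set $J$ of $q$ draws. Let
\[
T_J=\sup\Big|\sum_{j\in J}\big(G_P(\nu_j)-\E G_P\big)\Big|,
\]
where the supremum runs over all $(e,\tilde e)$ in \eqref{eq:cell}. The summands, indexed by draws and small neurons, are independent. Apply symmetrization, and then vector contraction conditionally on the noise. The absolute value costs a factor of two, since the class contains zero. The resulting process is linear in $(e,\tilde e)$, so Cauchy--Schwarz gives
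\[
\E T_J\le CM\sqrt K\Big(q\sum_{\rm small}b_l^2\,\E\Big[I_l\sum_{B\text{ of }l}\big(1+\|u_B\odot\nu_B\|^2\big)\Big]\Big)^{1/2}
\lesssim\rho\sqrt{Kq}\le\eta\rho q.
\]
Here we used \eqref{eq:budget} and the bound $\E[\|u_B\odot\nu_B\|^2\mid Y_B]\le1+(Y_B-\E Y_B)^2$.

The summands are bounded by $CM\kappa\rho$, and their total variance is at most $CqV(M\kappa\rho)^2$. Talagrand's inequality with $z=Cq\Lambda$ and a union bound give $T_J\lesssim\eta\rho q$ for all $J$ and all net points, with probability at least $1-1/m$. For large $C_3$, fewer than $q$ draws then have deviations above $\Lambda^{C_3}\eta\rho$, and fewer than $q$ have deviations below its negative. Altogether, with probability at least $1-2/m$, no posterior has more than $3q$ exceptional draws.

\emph{Step 6: chaining.}
Let $h$ be a power of two with $1\le h/(K/m)^{1/3}<2$. If $h>M^{-2}$, there is nothing to prove. Otherwise, use the approximants of Step 4 for $\eta\le M^{-2}$ and $F_\eta=0$ at coarser scales. Lemma~\ref{lem:chain}, with $H(\eta)=CK\Lambda/\eta^2$, gives $\E\sup|(\E-\hat\E)F_h|\lesssim h$.

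At scale $h$ we have $q\le Cmh$. By Bernstein's inequality and a union bound, the largest empirical frequency of an event $\cA$ has expectation $\lesssim h+q\Lambda/m\lesssim h$. Together with Step 5, this yields $\E\sup\hat\E|F-F_h|\lesssim h$. Since also $\E|F-F_h|\lesssim h$, inequality \eqref{eq:single} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Let $B=C\sqrt{\ln N}$, $T=\lceil\log_2N\rceil$, and $\tau(t)=2t_+-4(t-\frac12)_+$. On $[0,2B]$, define
\[
\psi(z)=2\tau^{\circ T}(z/2B)-1.
\]
This function has $2^T$ linear pieces, and takes the values $-1$ and $1$ alternately at the multiples of $2B/2^T$. In both networks, the first hidden layer is a single unit $z=(\ip vx+b)_+$, and the later layers approximate $\psi(z)$.

\emph{The first layer.}
Give $b$ mean $B$ and variance $\lambda$, and leave $v$ at its prior for now. For example $i$ and draw $j$, the input of the unit is $B$ plus a centered $C$-sub-Gaussian variable. So with probability $1-o(1)$, all $N$ values $z_{ij}$ lie in $[B/2,3B/2]$. Choose $|t_{ij}|\le2B/N$ such that $\psi(z_{ij}+t_{ij})=y_i$.

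Multiplying the standard deviations of $v$ by $\one+\Delta$ changes $z_{ij}$ by $\sqrt\lambda\ip\Delta{x_i\odot\nu_j}$, where $\nu_j$ now denotes the noise of $v$. The Gram matrix of the $N$ vectors $x_i\odot\nu_j$ is $d^{-1}\sum_{l\le d}\xi_l\xi_l^\top$. Here the $\xi_l$ are i.i.d.\ tensor products of a sign vector and a Gaussian vector. They are isotropic and satisfy $\E\ip{\xi_l}a^4\le9\|a\|^4$. Under these conditions, the smallest eigenvalue of the Gram matrix is at least $1/2$ with probability at least $1-2e^{-N}$, provided $d\ge CN$ \cite{oliveira}. Hence all the changes $t_{ij}$ are produced by some $\Delta$ with
\[
\|\Delta\|^2\le\frac2\lambda\sum_{i,j}t_{ij}^2\le\frac{8B^2}{\lambda N}=o(1).
\]
The new standard deviations are positive and cost $o(1)$ in divergence. It remains to make the later layers reproduce the sign of $\psi$ wherever $\psi=\pm1$, in every draw.

\emph{Case 1.}
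One hidden layer of $2^T+1$ units computes $\psi$ on $[0,2B]$. Multiply its weights and biases, and the output weights, by a number $\Theta$. Use the result as the prior center of these layers, and center $(v,b)$ at $(0,B)$. Leave the later layers at their prior. As $\Theta\to\infty$, the output divided by $\Theta^2$ converges to $\psi(z)$, uniformly over $z\in[0,2B]$ and bounded noise. A large enough $\Theta$, depending only on $m$ and $n$, therefore works with probability $1-o(1)$.

\emph{Case 2.}
The function $\psi$ is computed by $T$ layers of width two, with $O(T)$ parameters of absolute value at most $8$. Use these as posterior means. Perturbing them by at most $\epsilon\le1$ changes the output by at most $C^TB\epsilon$. With probability $1-o(1)$, all their noise coordinates are at most $B$ in absolute value, so it suffices to take $s_i=N^{-C}$. Each such parameter costs $O(\ln N)$ in divergence, and the mean of $b$ costs $O(B^2)$. The total is $O(\ln^2N)$.
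\end{proof}

\subsection{Proofs for Section~\ref{sec:univ}}
We may take $Q=\cN(0,I_k)$. For a finite set $T$ of vectors, let $b(T)=\E\max_{t\in T}\sum_i\sigma_it_i$, with independent fair signs $\sigma_i$. The Bednorz--Lata{\l}a theorem \cite{BL} states that $T\subset T_1+T_2$ for some sets with $\sup_{t\in T_1}\|t\|_1\le Cb(T)$ and $\gw(T_2)\le Cb(T)$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:univ}]
We use two random losses, both independent of the seed. The first is the indicator of $\{w:\ip gw\ge0\}$, for a standard Gaussian $g$. The second assigns independent fair bits to the cubes of a grid of side $\epsilon$.

Let $r=\sqrt{2K}$ and $\rho=\sqrt r/e^2$. The ball of radius $r$ contains a finite $\rho$-separated set $\Theta$ with $|\Theta|\ge(r/\rho)^k$. Put $P_\theta=\cN(\theta,I_k)$, and fix the seed. View the measures $\hat P_\theta$, $\theta\in\Theta$, as $m$-sparse vectors indexed by their atoms.

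As $\epsilon\to0$, distinct atoms fall in distinct cubes, and the $P_\theta$-mean of the second loss tends to $1/2$ in $L^2$. So the expected maximal error for that loss tends to
\begin{equation}\label{eq:white}
\frac12\,\E\max_{\theta\in\Theta}\Big|\sum_w\sigma_w\hat P_\theta(\{w\})\Big|.
\end{equation}
Each $\hat P_\theta$ has Euclidean norm at least $m^{-1/2}$. By Khintchine's inequality, \eqref{eq:white} is at least $c/\sqrt m$. This suffices for bounded $k$, so assume that $k$ is large.

Let $\tau>0$ be a constant fixed below. Choose a maximal subset $T$ of these vectors that is $\tau$-separated in $\ell_1$. Partition $\Theta$ into $|T|$ cells by assigning each $\hat P_\theta$ to an element of $T$ within distance $\tau$.

\emph{Case 1: some cell has at least $e^k$ points.}
By Sudakov's inequality, the maxima of $\ip g\theta$ and of $-\ip g\theta$ over this cell have mean at least $c\sqrt{rk}$. They are $r$-sub-Gaussian, and $r/\sqrt{rk}\le(2/k)^{1/4}$. With probability at least $1/2$, the cell therefore contains points $\theta^\pm$ with $\pm\ip g{\theta^\pm}\ge c\|g\|$. The means of the first loss under $P_{\theta^+}$ and $P_{\theta^-}$ then differ by at least a universal constant, which we define to be $4\tau$. Their estimates differ by at most $2\tau$. So the expected maximal error for the first loss is at least $\tau/2$.

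\emph{Case 2: all cells are smaller.}
Then $\ln|T|\ge k\ln(r/e\rho)\ge ck\ln(2K)$. Decompose each $t\in T$ as $t_1+t_2$ by the Bednorz--Lata{\l}a theorem. For distinct $t,t'\in T$, summing over the support of $t-t'$ gives
\[
\tau\le\|t-t'\|_1\le Cb(T)+\sqrt{2m}\,\|t_2-t_2'\|.
\]
Either $b(T)\ge c\tau$, or the vectors $t_2$ are $c\tau/\sqrt m$-separated. In the latter case, Sudakov's inequality gives $b(T)\ge c\tau\sqrt{\ln|T|/m}$. Both alternatives bound \eqref{eq:white} from below by the claimed rate.

For every seed, then, the sum of the two expected errors has the claimed size in the limit $\epsilon\to0$. By Fatou's lemma, the same is true after averaging over the seed, for some fixed $\epsilon>0$. By Fubini's theorem, some realization of one of the two losses satisfies the lower bound.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:univ}]
Let $(Y_i,T_i)$ be a Poisson process on $\Rb^k\times(0,\infty)$ with intensity $Q\otimes\mathrm{Leb}$. Let $W(P)$ be the point $Y_i$ that minimizes $T_i/\frac{\mathrm dP}{\mathrm dQ}(Y_i)$. Then $W(P)\sim P$ \cite{LEG}, and $\Pr(W(P)\ne W(P'))\le2\,\mathrm{TV}(P,P')$ \cite{AS,LA}.

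We next cover $\{P\in\cG:D(P\|Q)\le K\}$ in total variation. By \eqref{eq:chi}, $\|\ln s\|\le CK$. So for $\eta\le1$, the admissible vectors $\ln s$ have an $\eta$-net, consisting of admissible vectors, of size at most $(CK/\eta)^k$. For each $s'$ in this net, cover $\{\|\theta\|\le\sqrt{2K}\}$ by ellipsoids with semiaxes $\eta\min\{s_i',1\}$. Since $\sum_i(-\ln s_i')_+\le K+k/2\le2k$, a volume argument shows that $(CK/\eta)^k$ ellipsoids suffice. The resulting approximant $P_\eta$ of $P$ satisfies
\[
D(P\|P_\eta)=\frac12\sum_i\frac{(\theta_i-\theta_i')^2}{s_i'^2}+\sum_i\chi(s_i/s_i')\le C\eta^2.
\]
Pinsker's inequality gives $\mathrm{TV}(P,P_\eta)\le C\eta$.

Let $h$ be a power of two within a factor of two of $\sqrt{k\ln(2K)/m}$; we may assume $h\le1$. Our rule averages the loss over the points $W(P_h)$ from $m$ independent Poisson processes. Its bias is at most $Ch$. Apply Lemma~\ref{lem:chain} to $F=L(W(P))$ and $F_\eta=L(W(P_\eta))$, with $H(\eta)=Ck\ln(2K/\eta)$. The remaining error is at most $Ch+Ch^2\ln^2(2/h)\le Ch$.
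\end{proof}

\end{document}
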